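# Renyi Information and Distribution-specific Learning of Context-free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kharitonov showed that the Renyi entropy of the example distribution governs the cost of predicting Boolean formulas and two-way automata with membership queries. We ask what takes its place for nondeterministic automata and context-free grammars. Our answer is the Renyi *information* that a prefix of an example shares with the remaining suffix. We give a single algorithm that, on every distribution on $n$ bit strings for which this information is at most $k$, predicts context-free grammars of size $s$ with error $\epsilon$ in time $(2^k sn/\epsilon)^{O(\log^4 n)}$. The distribution is unknown to the learner and need not be efficiently samplable. Assuming a sub-exponential lower bound for factoring, for every $k$ up to a fixed power of $n$ some such distribution requires time $\Omega(2^k)$, already for nondeterministic automata. Shannon information cannot serve instead: two bits of it are compatible with a $2^{n^{\Omega(1)}}$ lower bound.

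## 1 Introduction

Membership queries make deterministic finite automata learnable on every distribution [3]. Angluin and Kharitonov [4] gave cryptographic evidence that this fails for two-way automata, nondeterministic automata (NFAs), and context-free grammars. Their hard distributions were built for the purpose. Kharitonov [18] then showed that for formulas and two-way automata the distribution hardly matters. Super-logarithmic Renyi entropy always rules out polynomial time prediction, and under stronger assumptions the lower bound grows exponentially with the entropy. He noted that such results pass only through reductions that preserve the distribution. The reductions to NFAs and grammars repeat the input many times, so they do not qualify.

Known algorithms for grammars include those for special subclasses [9] and those that use queries about parse trees [23]. Queries are essential, since without them even deterministic automata appear to be hard on the uniform distribution [10]. With queries, Jackson [15] learned DNF formulas on the uniform distribution in polynomial time, and Attias, Reyzin, Srebro, and Vardi [5] ask whether the same is possible for NFAs. Recent algorithms for dependent examples [8, 12] rely on low degree approximation under well behaved graphical models. Such approximations do not exist for automata, which can compute parity.

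In this paper we ask *what a distribution must have in order to make grammars hard*. We show that it must carry more than polylogarithmically many bits of Renyi information across some position of the string. On all other distributions, one algorithm predicts every context-free language in quasi-polynomial time. These distributions include all hidden Markov sources with quasi-polynomially many states, with no mixing condition, and many distributions that have no short description. To our knowledge no such bound was known for grammars even on hidden Markov sources. We also show that the dependence on the information is optimal up to a polylogarithmic factor in the exponent.

The proof starts from the fact that the words of length $n$ in a context-free language form a union of few combinatorial rectangles. Three difficulties follow.

First, rectangles can be detected when their two sides are independent, but different rectangles split the input differently, and the learner cannot compute probabilities with which to reweight its examples. We train on strings spliced together from independent examples, with a different splicing for each split, and we use hypotheses that almost never accept a negative example.

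Second, such hypotheses magnify the errors of the recursive calls from which they are built. We control this by a second recursion, over the splicings.

Third, a bound on Renyi information transfers errors between distributions only at the price of a square root, which cannot be paid at every level. We show that whenever a transfer loses much, the observed mistakes point to the rare substrings responsible. The learner discards these and starts again.

Several tools are borrowed. The search for rectangles uses the cut norm methods of [1, 2, 13] inside a boosting loop, in the spirit of [15]. Asymmetric error costs come from reliable learning [16], covering in few rounds from parallel set cover [7], and the charging argument for discarded examples from the filters of robust statistics [11]. Prediction from sampled rows and columns also appears in [14, 17].

All logarithms are to base 2, and $[n]=\{1,\dots,n\}$ with $n\ge2$. For $S\subseteq[n]$ we write $x_S$ for the restriction of a string $x$ to $S$, and $D_S$ for the corresponding marginal of a distribution $D$. We set $\operatorname{sgn}(0)=1$.

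## 2 The Learning Model

### 2.1 Representations of concepts

A target of size $s$ is a context-free grammar over $\{0,1\}$ in Chomsky normal form with at most $s$ nonterminals. General grammars, NFAs, and regular expressions can be put in this form with a polynomial increase in size. We write $f:\{0,1\}^n\to\{0,1\}$ for the indicator of the words of length $n$ generated by the target.

### 2.2 Prediction with queries

We use the model of [4, 18]. The learner receives $n$, $s$, and $\epsilon\in(0,1)$. It may draw labeled examples from a distribution $D$ on $\{0,1\}^n$ and may ask for $f(x)$ at any $x$. It then receives a challenge drawn from $D$ and must guess its label without further queries. Its *error* is the probability of a wrong guess.

Our learner also receives a bound $k$ on the information defined in Section 4.1, and knows nothing else about $D$. It constructs a Boolean circuit and evaluates it on the challenge.

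## 3 Covering Hidden Rectangles

### 3.1 Background

A *rectangle* in $X\times Y$ is a set $X_0\times Y_0$ with $X_0\subseteq X$ and $Y_0\subseteq Y$. For $S\subseteq[n]$ and an assignment $z$ to the positions outside $S$, let $f_z$ be the restriction of $f$ to $\{0,1\}^S$. An interval $J\subseteq[n]$ is *balanced for $S$* if $|S|/3\le|S\cap J|\le2|S|/3$. The following lemma is standard (see, for example, [20]).

**Lemma 1** *If $|S|\ge2$, then $f_z^{-1}(1)$ is a union of sets $R_{J,A}$, one for each balanced interval $J$ and nonterminal $A$, where $R_{J,A}$ is a rectangle in $\{0,1\}^{S\cap J}\times\{0,1\}^{S\setminus J}$.*

**Proof:** Put $x$ in $R_{J,A}$ if the word $w=(x,z)$ satisfies two conditions: $A$ derives $w_J$, and the start symbol derives $w$ with $w_J$ replaced by $A$. This is a rectangle contained in $f_z^{-1}(1)$.

Given a parse tree of $w$, descend from the root, always choosing a child with the most leaves in $S$. Stop at the first node with at most $2|S|/3$ such leaves. It has more than $|S|/3$ of them, so its span and label give the required $J$ and $A$. ∎

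We also use an algorithmic form of Grothendieck's inequality.

**Theorem 1 (Alon and Naor [2])** *There are a constant $\rho\in(0,1]$ and a polynomial time algorithm that, given a rational matrix $B$, finds vectors $\tau,\sigma$ with entries $\pm1$ for which $\tau^{\mathsf T}B\sigma$ is at least $\rho$ times its maximum over all such vectors.*

We fix $C=\lceil20/\rho\rceil$.

### 3.2 Working from Approximate Rows and Columns

In this subsection $a\in X$ and $b\in Y$ are independent strings of at most $n$ bits, and we can sample both. Let $M:X\times Y\to[-1,1]$ be a rational valued function that we can evaluate by queries.

A *$\theta$-line oracle* for $M$ returns, given $b$, a circuit $c_b:X\to[-1,1]$ with $E_a|c_b(a)-M(a,b)|\le\theta$. Given $a$, it returns a circuit $r_a:Y\to[-1,1]$ with $E_b|r_a(b)-M(a,b)|\le\theta$. Subject to these bounds its answers may be adversarial.

**Lemma 2** *With $\theta^{-O(1)}$ samples, evaluations, and calls to a $\theta$-line oracle, one can efficiently find $u:X\to\{\pm1\}$ and $v:Y\to\{\pm1\}$ with the following property. If some rectangle $R$ has $E[M1_R]\ge C\theta$, then with probability at least $0.9$,*
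$$E[M(a,b)u(a)v(b)]\ge6\theta.$$
*Each of $u,v$ is the sign of a signed sum of $O(\theta^{-2})$ circuits returned by the oracle.*

**Proof:** Let $q=\lceil10^4/\theta^2\rceil$. We use two facts.

(A) The average of $q$ independent copies of a random $[-1,1]$ valued function is within $L_1$ distance $\theta$ of its mean with probability at least $0.99$. Indeed, the expected distance is at most $q^{-1/2}$.

(B) Any real functions $\psi,\hat\psi$ satisfy $E[\psi\operatorname{sgn}\hat\psi]\ge E|\psi|-2E|\psi-\hat\psi|$.

Draw $b_1,\dots,b_m$, where $m$ is a sufficiently large constant times $\theta^{-5}$. For $\sigma\in[-1,1]^m$ put
$$\psi_\sigma(a)=\frac1m\sum_j\sigma_jM(a,b_j),\qquad \Psi(\sigma)=E_a|\psi_\sigma(a)|.$$
If $R=X_0\times Y_0$ and $\sigma_j=1_{Y_0}(b_j)$, then Hoeffding's inequality gives $\Psi(\sigma)\ge E[1_{X_0}\psi_\sigma]\ge(C-1)\theta$ with probability $0.99$. By convexity some vector in $\{\pm1\}^m$ does as well.

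Next draw $O(m/\theta^2)$ rows. With probability $0.99$ they estimate $\Psi$ to within $\theta$ on all of $\{\pm1\}^m$. Applying Theorem 1 to the sampled matrix, we obtain $\sigma\in\{\pm1\}^m$ with
$$\Psi(\sigma)\ge\rho(C-2)\theta-\theta\ge17\theta.$$

Choose $j_1,\dots,j_q$ independently and uniformly from $[m]$, and set $p(a)=\operatorname{sgn}\sum_i\sigma_{j_i}M(a,b_{j_i})$. By (A) and (B), with probability $0.99$,
$$\frac1m\sum_j\bigl|E_a[p(a)M(a,b_j)]\bigr|\ge E[p\psi_\sigma]\ge15\theta.$$
There are at most $(2m)^q$ choices of the indices and signs defining $p$. For each fixed choice, at least $m-q$ of the columns are independent of $p$. Our choice of $m$ ensures $q/m\le\theta/2$ and $(2m)^qe^{-(m-q)\theta^2/2}\le0.01$. Hoeffding's inequality and a union bound therefore show that, except with a further probability $0.01$,
$$E_b\bigl|E_a[p(a)M(a,b)]\bigr|\ge14\theta.$$

Draw fresh $a_1,\dots,a_q$, evaluate each $p(a_i)$ by queries, and let $v=\operatorname{sgn}\sum_ip(a_i)r_{a_i}$. By (A), with probability $0.99$ the function $q^{-1}\sum_ip(a_i)r_{a_i}$ is within $L_1$ distance $2\theta$ of $E_a[p(a)M(a,\cdot)]$. Then (B) gives $E[Mpv]\ge10\theta$, so $E_a|E_b[Mv]|\ge10\theta$.

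Finally draw fresh $b'_1,\dots,b'_q$ and let $u=\operatorname{sgn}\sum_iv(b'_i)c_{b'_i}$. The same argument gives $E[Muv]\ge6\theta$. The failure probabilities add up to at most $0.06$. ∎

The next lemma extends a hypothesis $g$ so that it nearly covers every rectangle of positive examples. It assumes no structure in the function being learned. This matters because most rectangles of Lemma 1 belong to other splits of the input.

**Lemma 3** *Suppose $f:X\times Y\to\{0,1\}$ can be queried and has an $\eta$-line oracle that returns Boolean circuits of size at most $L$, where $1/\eta\ge2$ is an integer. Let $g$ be a Boolean circuit and let $\lambda\in(0,1]$ be a multiple of $\eta$. With probability at least $1-\zeta$ one can construct a Boolean circuit $h$ such that*

1. $\Pr[h=1,\ f=0]\le3\lambda\Pr[f=1,\ g=0]$, *and*
2. $\Pr[(a,b)\in R,\ g=h=0]\le2C\eta/\lambda$ *for every rectangle $R\subseteq f^{-1}(1)$.*

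*The size of $h$ is at most $\eta^{-O(1)}(|g|+L+n)$. The construction uses $\eta^{-O(1)}\log^2(2/\zeta)$ samples, queries, and oracle calls. Its running time is polynomial in this number and in the size bound.*

**Proof:** Let $w(t)=\min(1,\max(0,1-t))$ and $\phi(t)=\int_t^\infty w$. For a real function $F$ on $X\times Y$ define
$$\Phi(F)=E\bigl[\lambda f(1-g)\phi(F)+(1-f)\phi(-F)\bigr],$$
$$M_F=\lambda f(1-g)w(F)-(1-f)w(-F).$$
Start from $F\equiv-1$, for which $\Phi(F)=\frac32\lambda\Pr[f=1,g=0]$.

Put $\theta=2\eta$. We have $|M_F|\le1$, and substituting approximate rows and columns of $f$ in the formula for $M_F$ gives a $\theta$-line oracle for $M_F$. Apply Lemma 2 to $M_F$ a total of $O(\log(1/(\eta\zeta)))$ times, estimating each $E[M_Fuv]$ to within $\theta$. If some estimate is at least $2\theta$, replace $F$ by $F+\theta uv$ and repeat. Otherwise stop, and let $h$ be the indicator of $F>0$.

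Since $\phi'=-w$ is 1-Lipschitz, each update satisfies
$$\Phi(F+\theta uv)\le\Phi(F)-\theta E[M_Fuv]+\theta^2/2\le\Phi(F)-\theta^2/2.$$
As $\Phi\ge0$, there are at most $3/\theta^2$ updates when the estimates are accurate, and we allow no more. With probability $1-\zeta$, all estimates are accurate and the final $F$ has $E[M_F1_R]<C\theta$ for every rectangle $R$.

A point with $h=1$ and $f=0$ contributes at least $1/2$ to the integrand of $\Phi$, and $\Phi$ has not increased. This gives the first claim. On a rectangle $R\subseteq f^{-1}(1)$ we have $M_F\ge0$, with $M_F=\lambda$ wherever $g=h=0$. This gives the second.

It remains to bound the size. A new function $u_i(a)$ requires $O(\theta^{-2})$ approximate columns of $M_F$. The column at a fixed $b$ uses one oracle circuit, one copy of $g$, and the value
$$F(a,b)=-1+\theta\sum_{j<i}u_j(a)v_j(b).$$
Here the $v_j(b)$ are constants, and the $u_j(a)$ have already been computed on the same input $a$. The same holds for $v_i$. Thus each update adds at most $\eta^{-O(1)}(|g|+L+n)$ gates. ∎

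## 4 Main Learning Results

### 4.1 Renyi Information

A *cut* is the boundary between positions $c$ and $c+1$, where $1\le c<n$. Across each cut we use the order 2 case of a measure of dependence studied in [19].

**Definition 1** *The* Renyi information *of a distribution $D$ on $\{0,1\}^n$ is*
$$\mathrm{Ri}(D)=\max_{1\le c<n}\ \min_{P,Q}\ \log\sum_{x:D(x)>0}\frac{D(x)^2}{P(x_1\cdots x_c)\,Q(x_{c+1}\cdots x_n)},$$
*where $P$ and $Q$ range over distributions on prefixes and suffixes.*

Taking $P$ and $Q$ uniform shows that $\mathrm{Ri}(D)\le n-\mathrm{Re}(D)$, where $\mathrm{Re}(D)=-\log\sum_xD(x)^2$ is the Renyi entropy. The information can be far smaller, since $P$ and $Q$ are arbitrary and may change with the cut. For example, concatenate $\sqrt n$ independent blocks, each uniform on an arbitrary half of $\{0,1\}^{\sqrt n}$. Then $\mathrm{Ri}(D)\le1$, although $D$ is supported on a $2^{-\sqrt n}$ fraction of the strings and in general has no short description.

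**Lemma 4** *If at every cut the matrix $(D(ab))_{a,b}$ has rank at most $r$, then $\mathrm{Ri}(D)\le\log r$. In particular this holds for every hidden Markov source with $r$ states.*

**Proof:** Take $P,Q$ to be the marginals. By the Cauchy–Schwarz inequality, the matrix $D(ab)/\sqrt{P(a)Q(b)}$ has operator norm at most 1. The sum in Definition 1 is the sum of its squared singular values. ∎

For the rest of Section 4 assume $\mathrm{Ri}(D)\le k$, and put
$$\kappa=\frac{\epsilon}{100n^6},\qquad H=\frac{2^k}{\kappa^3}.$$
For an interval $I$, call $x\in\{0,1\}^I$ *bad* if there are adjacent nonempty intervals $I_1,I_2\subseteq I$ with
$$D_{I_1\cup I_2}(x_{I_1\cup I_2})>H\,D_{I_1}(x_{I_1})\,D_{I_2}(x_{I_2}).\tag{1}$$
Let $\mathrm{Bad}_I$ be the set of these strings. The learner has no test for this set, which is used only in the analysis.

**Lemma 5** *For every interval $I$, $D_I(\mathrm{Bad}_I)\le n^3\kappa$.*

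**Proof:** Fix $I_1,I_2$, and take $P,Q$ from Definition 1 for the cut between them. By the Cauchy–Schwarz inequality, passing to marginals does not increase the sum in that definition. Markov's inequality then gives
$$D_{I_1\cup I_2}\le(2^k/\kappa)\,P_{I_1}Q_{I_2}$$
except with probability $\kappa$ under $D$. The event $D_{I_1}<\kappa P_{I_1}$ has probability at most $\kappa$, and so does the event $D_{I_2}<\kappa Q_{I_2}$. Hence (1) has probability at most $3\kappa$. There are at most $\binom{n+1}3\le n^3/6$ pairs $I_1,I_2$. ∎

### 4.2 Spliced Distributions

The learner maintains a *filter*. This is a list, initially empty, of pairs $(I,E)$ where $I$ is an interval and $E\subseteq\{0,1\}^I$. Let $G_I$ be the set of $x\in\{0,1\}^I$ such that $x_{I'}\notin E$ for every listed pair $(I',E)$ with $I'\subseteq I$. Write $G=G_{[n]}$. Substrings of a string that passes the filter also pass it, so $D_I(G_I)\ge D(G)$.

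Let $\nu_I$ be $D_I$ conditioned on $G_I$. A set $T$ of cuts divides $[n]$ into *segments*. The *splice* $\nu^T$ is the product of the distributions $\nu_I$ over these segments. We sample it by rejection, using independent examples for different segments. Call $x\in\{0,1\}^n$ *$T$-good* if none of its segments is bad.

For an interval $J$, let $T+J$ be $T$ together with the (at most two) cuts at the ends of $J$. Under $\nu^{T+J}$, the bits in $J$ are independent of the bits outside $J$.

**Lemma 6** *If $D(G)\ge1/2$ and $x$ is $T$-good, then $\nu^T(x)\le4H^2\nu^{T+J}(x)$.*

**Proof:** Assume $\nu^T(x)>0$, and let a new cut divide a segment $I$ into $I_1,I_2$. Then $x_I$ is not bad and passes the filter, as do both of its parts. Hence
$$\nu_I(x_I)\le2D_I(x_I)\le2H\,D_{I_1}(x_{I_1})D_{I_2}(x_{I_2})\le2H\,\nu_{I_1}(x_{I_1})\nu_{I_2}(x_{I_2}).$$
The string remains good after the cut is added, so we may apply this twice. ∎

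### 4.3 The Recursion

We learn $f_z$ by applying Lemma 3 to each balanced interval. Recursive calls on smaller sets of positions serve as the line oracle.

If we started from $g=0$, the product of the two error bounds in Lemma 3 would be of order $\eta$. The required accuracy would then be squared at each level. We therefore proceed in rounds, starting each from a hypothesis that already misses few positive examples *of the splice about to be used*. Each round copies the previous hypothesis many times, so there must be few rounds.

Put
$$Z=\lceil64Csn^2H^2\rceil,\qquad d=\lceil\log_{3/2}n\rceil+1,\qquad\delta_t=Z^{-2t^2},\qquad\delta=\delta_d.$$
At depth $1\le t<d$ we use $\eta=\delta_{t+1}$ and $W=Z^{2t}$. For $0\le j\le t+1$ we set
$$\alpha_j=W^{-j},\qquad\beta_j=Z^{j+1}W\eta,\qquad\lambda_j=Z\eta/\alpha_j.$$
The numbers $\alpha_j$ and $\beta_j$ are the allowances for false negatives and false positives after round $j$. Both lie between $\delta$ and 1. Moreover,
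$$\lambda_j\le Z^{-2t-1}\le1,\qquad\alpha_{t+1}+\beta_{t+1}=Z^{-2t^2-2t}+Z^{-2t^2-t}\le\delta_t.\tag{2}$$

The procedure $\mathrm{Cover}(S,z,T,t,j)$ either returns a circuit on $\{0,1\}^S$ or raises an *alarm*, which terminates the entire recursion. We write $\mathrm{Learn}(S,z,T,t)$ for $\mathrm{Cover}(S,z,T,t,t+1)$.

1. If $|S|=1$, find $f_z$ by two queries and return it. Otherwise, if $j=0$, return the constant 0.

2. For each interval $J$ balanced for $S$, compute $g_J=\mathrm{Cover}(S,z,T+J,t,j-1)$. Then obtain $h_J$ by applying Lemma 3 to $f_z$ and $g_J$, with $\lambda=\lambda_j$, the split $(S\cap J,\,S\setminus J)$, and the marginal of $\nu^{T+J}$ on $S$. Answer a request for column $b$ by $\mathrm{Learn}(S\cap J,(z,b),T+J,t+1)$. Answer a request for row $a$ by $\mathrm{Learn}(S\setminus J,(z,a),T+J,t+1)$.

3. Put $h=\bigvee_J(g_J\vee h_J)$ and
$$U^-=\{x\in\{0,1\}^n:f_z(x_S)=1,\ h(x_S)=0\},$$
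$$U^+=\{x\in\{0,1\}^n:f_z(x_S)=0,\ h(x_S)=1\}.$$
For each of the pairs $(U,\tau)=(U^-,\alpha_j)$ and $(U^+,\beta_j)$, estimate $\nu^T(U)$ to within $\tau/4$. If an estimate exceeds $3\tau/4$, raise the alarm $(U,T)$. Otherwise return $h$.

A *phase* is one execution of $\mathrm{Learn}([n],\emptyset,\emptyset,1)$ with a fixed filter. At depth $t$ we have $|S|\le(2/3)^{t-1}n$, so the depth never exceeds $d$.

Let $\zeta=2^{-c_0/\delta}$ for a sufficiently large integer constant $c_0$. Each estimate and each application of Lemma 3 is run with confidence $1-\zeta$. Each rejection loop is allowed $\log(1/\zeta)$ trials; if these run out, the learner halts and predicts 0. A *failure* is an inaccurate estimate, a violation of the conclusion of Lemma 3, or an exhausted loop.

**Lemma 7** *Suppose that $D(G)\ge1/2$ and no failure has occurred.*

1. *A circuit returned by $\mathrm{Cover}(S,z,T,t,j)$ has false negative probability at most $\alpha_j$ and false positive probability at most $\beta_j$ under $\nu^T$ (and is exact if $|S|=1$). A circuit returned by $\mathrm{Learn}(S,z,T,t)$ has error at most $\delta_t$.*
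2. *Every alarm $(U,T)$ has $\nu^T(U)\ge\delta/2$, and at least half of this probability lies on strings that are not $T$-good.*

**Proof:** The first claim follows from Steps 1 and 3 and from (2). In particular, the line oracles in Step 2 have the required accuracy $\eta$.

For the second claim we bound the $T$-good parts of $U^-$ and $U^+$. A false negative lies in some $R_{J,A}$ and has $g_J=h_J=0$. Apply Lemma 6 with this $J$, and then the second conclusion of Lemma 3. Summing over $J$ and $A$, the good part of $U^-$ has probability at most
$$sn^2\cdot4H^2\cdot\frac{2C\eta}{\lambda_j}=\frac{8Csn^2H^2}{Z}\,\alpha_j\le\frac{\alpha_j}4.$$

A false positive of $h$ is a false positive of some $g_J$ or $h_J$. The guarantees for $g_J$ hold under $\nu^{T+J}$, the distribution used to construct $h_J$. By Lemma 6 and the first conclusion of Lemma 3, the good part of $U^+$ has probability at most
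$$4n^2H^2(\beta_{j-1}+3\lambda_j\alpha_{j-1})=4n^2H^2(Z^j+3Z)W\eta\le\frac{\beta_j}4.$$

In both cases the good part has probability at most $\tau/4$, whereas an alarm implies $\nu^T(U)>\tau/2$. ∎

### 4.4 Pruning the Distribution

An alarm exhibits a set in which many strings have a bad segment. It does not say which segment is bad, so we prune all of them.

After an alarm $(U,T)$, draw one fresh string $y$ from $\nu^T$. For each segment $I$ of $T$, add to the filter the pair $(I,E_I)$, where
$$E_I=\{a\in\{0,1\}^I:(a,y_{[n]\setminus I})\in U\}.$$
Testing membership in $E_I$ takes one query and one circuit evaluation. It does not involve earlier entries of the filter.

The complete learner runs a phase, prunes if there is an alarm, and repeats. It predicts with the first circuit that a phase returns. After $1/\delta$ prunings it gives up and predicts 0.

We measure progress by the quantity
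$$\mathcal B=\sum_ID_I(G_I\cap\mathrm{Bad}_I),$$
where the sum is over all intervals. It never increases, and by Lemma 5 it is initially at most $n^5\kappa$. Call a pruning *sound* if $D(G)\ge1/2$ before it and no failure has occurred. A rejection loop that does not run out has exactly the intended distribution, so in a sound pruning $y$ is distributed as $\nu^T$.

**Lemma 8** *Condition on the history before a sound pruning. The decreases $\Delta_{\mathcal B}$ in $\mathcal B$ and $\Delta_G$ in $D(G)$ satisfy*
$$E[\Delta_{\mathcal B}]\ge\delta/8,\qquad E[\Delta_G]\le4n\,E[\Delta_{\mathcal B}].$$

**Proof:** Let $\mu=\nu^T(U)$. All sums below are over the segments of $T$, and $G_I,\nu_I$ refer to the filter before the pruning. The segments are independent under $\nu^T$, so $E_y[\nu_I(E_I)]=\mu$. Therefore
$$E[\Delta_G]\le\sum_IE_y[D_I(G_I\cap E_I)]\le\sum_IE_y[\nu_I(E_I)]\le n\mu.$$
Since $D_I(G_I)\ge1/2$, we also have
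$$E[\Delta_{\mathcal B}]\ge\frac12\sum_IE_y[\nu_I(E_I\cap\mathrm{Bad}_I)]=\frac12\sum_I\nu^T\{x\in U:x_I\in\mathrm{Bad}_I\}.$$
By Lemma 7 the last expression is at least $\mu/4$, and $\mu\ge\delta/2$. ∎

**Lemma 9** *The learner runs in time $Z^{O(d^4)}$. The probability that a failure occurs while $D(G)\ge1/2$ is at most $\epsilon/10$.*

**Proof:** A call of Learn generates $n^{O(d)}\le\delta^{-O(1)}$ calls of Cover at the same depth. Each of these makes $\delta^{-O(1)}$ calls of Learn at the next depth. Over all phases there are thus $\delta^{-O(d)}$ calls, estimates, and rejection loops. While $D(G)\ge1/2$, each has probability at most $\zeta$ of being the first to fail. For large enough $c_0$ the sum is at most $\delta\le\epsilon/10$.

Let $L_t\ge n$ bound the size of the circuits built at depth $t$. We may take $L_d=O(n)$. If the circuits of one round have size at most $L$, then by Lemma 3 those of the next have size at most $\delta^{-O(1)}(L+L_{t+1})$. There are at most $d$ rounds, so we may take $L_t\le\delta^{-O(d)}L_{t+1}$. Hence $L_1\le\delta^{-O(d^2)}$.

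The filter has at most $n/\delta$ entries, each tested with one such circuit. The total time is therefore $\delta^{-O(d^2)}=Z^{O(d^4)}$. ∎

Lemmas 7, 8, and 9 together give our main result.

**Theorem 2** *There is a prediction with membership queries algorithm that, given $n,s,k,\epsilon$, has error at most $\epsilon$ for every context-free grammar of size $s$ and every distribution $D$ on $\{0,1\}^n$ with $\mathrm{Ri}(D)\le k$. It runs in time*
$$(2^ksn/\epsilon)^{O(\log^4n)}.$$
*In particular, on an unknown hidden Markov source with at most $r$ states it runs in time $(rsn/\epsilon)^{O(\log^4n)}$.*

**Proof:** The time bounds follow from Lemmas 9 and 4, since $Z=(2^ksn/\epsilon)^{O(1)}$.

Let $\Lambda$ be the total decrease of $D(G)$ in sound prunings. The total decrease of $\mathcal B$ is at most $n^5\kappa$. Summing Lemma 8 over the phases shows that $E[\Lambda]\le4n^6\kappa=0.04\epsilon$, and that the expected number of sound prunings is at most $8n^5\kappa/\delta$. By Markov's inequality, $\Lambda>1/2$ has probability at most $0.08\epsilon$. So does the event that there are $1/\delta$ sound prunings.

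Outside these two events and the event of Lemma 9, all prunings are sound and some phase returns a circuit. By Lemma 7 this circuit has error at most $\delta_1\le0.1\epsilon$ under $\nu^\emptyset$, which is $D$ conditioned on $G$. Its error under $D$ is at most $\Lambda+\delta_1$. The overall probability of a wrong prediction is thus at most
$$(0.08+0.08+0.1+0.04+0.1)\,\epsilon<\epsilon.$$
The circuit does not consult the filter, so no query is made after the challenge. ∎

## 5 Characterizations of Learnability

### 5.1 A Cryptographic Assumption

Theorem 2 is unconditional. For lower bounds we use the assumption of [18, Section 5.3] in its non-uniform form: a circuit that factors random $m$ bit Blum integers has a ratio of size to success probability of at least $2^{m^{\Omega(1)}}$. We refer to this as *sub-exponential hardness of factoring*.

The factoring based pseudo-random functions of [21] lie in $NC^1$, and their security reduction is polynomial. Under our assumption they give the following statement.

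**Theorem 3 (Naor and Reingold [21])** *Assume sub-exponential hardness of factoring. There is a constant $a\in(0,1]$ such that for all large $m$ and all $k\le m$, some distribution on formulas $F$ with $k$ variables and depth $O(\log m)$ cannot be distinguished from a random function with advantage $1/10$ by oracle circuits of size $2^{m^a}$.*

We transfer these functions to automata by the repetition technique of [4, 22].

**Lemma 10** *There are a constant $c$ and a number $\ell=\ell(m)$ with $\ell m\le m^c$ such that each formula $F$ above has an NFA with at most $m^c$ states and the following properties. For every $y\in\{0,1\}^k$ and every suffix $r$, it accepts $y^\ell r$ if and only if $F(y)=1$. Its answer on any string can be computed efficiently with at most one evaluation of $F$.*

**Proof:** By Barrington's theorem [6], $F$ has a width 5 branching program of length $\ell=m^{O(1)}$. The automaton reads $\ell$ blocks of $k$ bits, rejecting shorter strings and ignoring any further input. One branch executes the $i$th instruction of the program on the $i$th block. The other guesses a position at which two consecutive blocks differ, and accepts if they do. Thus strings with unequal blocks are accepted, and on the remaining strings the automaton computes $F$. ∎

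### 5.2 The Dependence on Information

**Theorem 4** *Assume sub-exponential hardness of factoring. There is a constant $\gamma>0$ such that for all large $n$ and all integers $1\le k\le n^\gamma$ there are distributions $D$ and $D'$ on $\{0,1\}^n$ with the following properties.*

1. $\mathrm{Ri}(D)\le k$ *and* $\mathrm{Re}(D)\ge n-n^{1/3}$.
2. *Under $D'$, the Shannon mutual information across every cut is at most 2.*
3. *On each of $D$ and $D'$, predicting $n$ state NFAs with membership queries to error $1/3$ takes more than $2^k/10$ steps.*

**Proof:** Take $m=\lfloor n^{1/(3c)}\rfloor$ and $\gamma=a/(6c)$, so that $\ell k\le n^{1/3}$. Let $y$ be uniform on $\{0,1\}^k$. Let $D$ be the distribution of $y^\ell r$ with $r$ uniform on $\{0,1\}^{n-\ell k}$. Let $D'$ be the distribution of $0^j1y^\ell0^{n-j-1-\ell k}$ with $j$ uniform on $\{0,\dots,\lfloor n/2\rfloor\}$.

The distribution $D$ is a mixture of $2^k$ product distributions, so $\mathrm{Ri}(D)\le k$ by Lemma 4. Its Renyi entropy is $n-\ell k+k$.

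For $D'$, fix a cut. Let $V$ record whether the word $1y^\ell$ lies to its left, lies to its right, or crosses it. In the first two cases one side of the cut is constant. The third case has probability at most $2n^{-2/3}$, and the support of $D'$ has at most $n2^k$ elements. Conditioning on $V$ changes the mutual information by at most $\log3$. The information is therefore at most
$$\log3+2n^{-2/3}(k+\log n)\le2.$$

On $D$ use the automaton of Lemma 10. On $D'$ let it first skip past the initial 1. With an oracle for $F$ we can simulate a learner, using at most one oracle call for each example or query, and then check its prediction.

Suppose the learner has error at most $1/3$ and takes at most $2^k/10$ steps. For pseudo-random $F$ it is correct with probability at least $2/3$. For a random function, the value of $y$ in the challenge has been seen with probability at most $1/10$, so the learner is correct with probability at most $0.55$. The simulation has size $2^{O(k)}n^{O(1)}\le2^{m^a}$, contradicting Theorem 3. ∎

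Theorems 2 and 4 determine how much information is compatible with quasi-polynomial time.

**Theorem 5** *Assume sub-exponential hardness of factoring. Polynomial size context-free grammars are predictable with membership queries in quasi-polynomial time on all distributions with $\mathrm{Ri}(D)\le k(n)$ if and only if $k(n)\le(\log n)^{O(1)}$. The same holds for NFAs.*

**Proof:** Theorem 2 gives sufficiency. For necessity apply Theorem 4 with $k=\lfloor\min(k(n),n^\gamma)\rfloor$. ∎

## 6 Additional Remarks

The information bound enters the algorithm's analysis only through Lemma 5. Renyi divergence of any fixed order $p>1$ also does not increase under marginalization, and Markov's inequality then gives that lemma with $H=2^k\kappa^{-2-1/(p-1)}$. Thus Theorem 2 holds for every fixed order greater than 1. By Theorem 4 it fails at order 1, assuming sub-exponential hardness of factoring.

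Theorem 2 also shows what the two-way automata of [18] need in order to be very hard. Suppose a two-way automaton with $s$ states accepts each word of its language by a run that crosses every cut at most $p$ times. Crossing sequences turn it into an NFA with $(2s)^{O(p)}$ states. When $p$ and $\mathrm{Ri}(D)$ are polylogarithmic, it is therefore predictable in quasi-polynomial time.

Our upper bound applies to every distribution, but the lower bound concerns the worst distribution with a given amount of information. This cannot be avoided for NFAs. The distribution of $yy$ for uniform $y$ has information at least $n/2$. Yet $y\mapsto f(yy)$ is computed by an NFA with $s^3$ states, which guesses the middle state and runs both halves at once, so Theorem 2 applies to it.

Finally, we do not obtain polynomial time, even when $k=0$, so the question of [5] is not settled here. It would also be interesting to separate the two parameters and achieve time $2^{O(k)}(sn/\epsilon)^{\mathrm{polylog}\,n}$.
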